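# The Cost of Waiting at Vertices: Tight Bounds on the Size of Tensor Roadmaps for Multi-Robot Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-robot planners such as dRRT\* search the tensor product of single-robot roadmaps, which contains near-optimal solutions once the roadmaps are large enough. This work determines how large they must be. Each robot has a fixed number $d\ge2$ of degrees of freedom, the samples are chosen before the query, and the robots traverse straight edges in lockstep. The cost is the sum or the maximum of the path lengths.

For small $\delta$ and $\epsilon$, matching every solution of clearance $\delta$ within a factor $1+\epsilon$ takes $\Theta(\delta^{-d}\epsilon^{-(d-1)/2})$ samples and $\Theta(\delta^{-d}\epsilon^{-(d-1)})$ edges per robot. The previous bounds on the number of samples were $\Omega(\delta^{-d})$ and $O(\delta^{-d}\epsilon^{-d})$. The upper bounds hold for any number of robots. The lower bounds hold already for three balls of diameter $\Theta(\delta)$ without obstacles. The best lattices lose a factor $\Theta(\epsilon^{-1/2})$, while random sampling loses only a logarithmic factor.

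For two convex translating robots under the sum of lengths, the exponent of $1/\epsilon$ in the number of samples halves, and finitely many samples suffice even for $\epsilon=0$.

## 1 Introduction

Robots that share a workspace often answer many planning queries in the same environment. It is then natural to precompute a roadmap for each robot and to coordinate the robots online. The dRRT\* planner of Shome et al. (2020) does so by searching the *tensor roadmap*, in each step of which every robot either traverses one of its edges or stays in place. Their analysis shows that this structure is asymptotically optimal. It first approximates the path of each robot separately, and then restores the coordination by letting robots wait at roadmap vertices.

That analysis gives no rate of convergence. Dayan et al. (2021) later showed that $O((\delta\epsilon)^{-d})$ samples per robot suffice to come within a factor $1+\epsilon$ of every solution with clearance $\delta$. The known lower bound, $\Omega(\delta^{-d})$, concerns feasibility alone (Tsao et al. 2020).

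It is not obvious that the number of samples must grow as $\epsilon\to0$. If the reference path bends, the planner can spend its clearance on cutting corners, which pays for imprecise samples. If the reference path is straight, a single edge from start to target reproduces it. The obstruction identified here is a robot that must travel straight *and* change speed on the way. Such a robot needs a vertex very close to a segment that was unknown when the samples were chosen.

This work turns that observation into tight bounds. All of them assume fixed $d$, small $\delta$ and $\epsilon$, straight edges and query-independent samples.

- For the sum and for the maximum of the path lengths, three balls in an empty cube require $\Omega(\delta^{-d}\epsilon^{-(d-1)/2})$ samples and $\Omega(\delta^{-d}\epsilon^{-(d-1)})$ edges, whatever the connection rule (Theorem 1).
- One explicit roadmap attains both bounds for all numbers of robots, shapes and obstacles (Theorem 2). Up to constants, a sample set is adequate exactly when it meets every ellipsoid of length $\delta$ and width $\delta\sqrt\epsilon$.
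- Lattices need $\Theta(\delta^{-d}\epsilon^{-d/2})$ samples. As $\epsilon\to0$, uniform random sampling therefore needs fewer samples than any lattice (Corollary 2).
- For two convex translating robots and the sum of lengths, $O(\delta^{-d}\max\{\epsilon,\delta^2\}^{-(d-1)/4})$ samples suffice. This is tight for $d\ge3$ if the samples are also independent of the robots and obstacles (Theorem 3).
- If non-convex robots are allowed and the roadmap is independent of them, the lower bounds of Theorem 1 hold for two robots. They then hold even if each robot picks its own departure time and constant speed on every edge (Theorem 4).

Section 2 reviews related results, and Section 3 fixes the model. Section 4 collects the geometric tools. Section 5 proves the main bounds, and Sections 6 and 7 give the two extensions.

## 2 Prior Work

Products of single-robot roadmaps go back to Švestka and Overmars (1998). Solovey et al. (2016) explored them implicitly, and Shome et al. (2020) established asymptotic optimality. Solovey and Kleinbort (2020) considered smaller connection radii. Recent planners continue to rest on asymptotic guarantees for this structure (Duong et al. 2026; Huang et al. 2026).

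Deterministic guarantees have been derived from the covering radius of the samples (Janson et al. 2018). Tsao et al. (2020) introduced the notion of $(\delta,\epsilon)$-completeness used below. The closest work is that of Dayan et al. (2021), who extended it to tensor roadmaps with a staggered grid of spacing $\Theta(\delta\epsilon)$. Panasoff and Solovey (2025) improved the dimension-dependent constants through better lattices, with the same order $\epsilon^{-d}$.

Several tools used here are borrowed. That a sideways error $\sqrt\epsilon$ costs only $\epsilon$ in length underlies work on approximate shortest paths (Aleksandrov et al. 2005) and on random roadmaps (Dobson et al. 2015). Confining near-shortest paths to ellipsoids and counting nearly parallel edges is standard for Steiner spanners (Le and Solomon 2019; Bhore and Tóth 2022). Sampling on the walls of a grid follows the portals of Arora (1998). Sets that come close to all long segments are studied as dense forests, where the empty channels of lattices are well known (Solomon and Weiss 2016). Section 6 uses coordination diagrams (O'Donnell and Lozano-Pérez 1989) and the idea of ordering straight motions of convex robots (Buckley 1989).

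Spanner bounds do not by themselves apply to roadmaps, since a planner may join start and target directly. The main new ingredients are multi-robot instances that rule out this edge.

## 3 Problem Setup and Notation

Each of $R$ robots has configuration space $[0,1]^d$ and free space $\mathbb C^{\rm f}_i$. The dimension $d\ge2$ is fixed, and constants in asymptotic notation depend only on $d$. Whether two robots collide depends only on their two configurations. The composite free space $\mathbb C^{\rm f}$ consists of the tuples in $\prod_i\mathbb C_i^{\rm f}$ with no colliding pair.

A query specifies starts $s_i$ and targets $t_i$. A solution is a continuous trajectory $\Sigma=(\sigma_1,\dots,\sigma_R):[0,1]\to\mathbb C^{\rm f}$ between them, with finite arc lengths $\|\sigma_i\|$. Its cost is either $\sum_i\|\sigma_i\|$ or $\max_i\|\sigma_i\|$.

**Definition 1 (Clearance).** A solution is *$\delta$-clear* if the open ball of radius $\delta$ in $\mathbb R^{Rd}$ around each $\Sigma(\tau)$ lies in $\mathbb C^{\rm f}$. It has *margin* $b$ if each $\Sigma(\tau)$ remains in $\mathbb C^{\rm f}$ when every robot is displaced by at most $b$.

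A $\delta$-clear solution has margin $\delta/2$. Indeed, each constraint involves at most two robots, and displacing only those two changes $\Sigma(\tau)$ by at most $\delta/\sqrt2$.

A *stored graph* $(X,E)$ consists of a finite sample set $X\subset[0,1]^d$ and a set $E$ of segments between samples. Given a query, the roadmap of robot $i$ adds the vertices $s_i,t_i$ and all segments joining them to other vertices, including $s_it_i$. It then discards whatever is not contained in $\mathbb C_i^{\rm f}$. When $E$ is not mentioned, it contains all pairs of samples.

A *tensor path* is a sequence of steps, in each of which every robot stays at a vertex or traverses one edge. A step is executed as a straight segment in the composite space.

**Definition 2 (Completeness).** A stored graph is *$(\delta,\epsilon)$-complete* for a family of problems if, for each problem and each of its $\delta$-clear solutions $\Sigma$, some collision-free tensor path solves it at cost at most $(1+\epsilon)\,\mathrm{cost}(\Sigma)$.

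## 4 Geometric Foundations

### 4.1 Spindles

For points $p,q$ at distance $a$ and for $0<\eta\le1$, define the *spindle*
$$\mathrm{Sp}(p,q,\eta)=\{v:\ \|v-p\|+\|v-q\|\le(1+\eta)a\}.$$
It contains every path from $p$ to $q$ of length at most $(1+\eta)a$. It is an ellipsoid that extends $\eta a/2$ beyond $p$ and $q$, and its other semi-axes equal $\frac a2\sqrt{2\eta+\eta^2}\le a\sqrt\eta$. All its points are within $3a/2$ of $p$. Its volume is $\Theta(1/N(a,\eta))$, where
$$N(a,\eta)=a^{-d}\eta^{-(d-1)/2}.$$

**Claim 1.** *The spindle contains every point within $a\sqrt\eta/2$ of the middle third of $pq$.*

*Proof.* Let $v=z+e$ with $z$ in the middle third, and let $u=(q-p)/a$. The inequality $\sqrt Y\le(\ell^2+Y)/(2\ell)$ gives
$$\|v-p\|\le\|z-p\|+\langle u,e\rangle+\frac{\|e\|^2}{2\|z-p\|}.$$
The same holds with $q$ and $-u$ in place of $p$ and $u$. The two bounds add up to at most $a+3\|e\|^2/a\le(1+\eta)a$. ∎

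For $\epsilon\le1/3$, call a segment *aligned* with $pq$ if it lies in $\mathrm{Sp}(p,q,3\epsilon)$ and one of its orientations makes an angle $\varphi$ with $q-p$ such that $1-\cos\varphi\le3000\epsilon$.

**Claim 2.** *Let $pq$ be a random segment of length $a$ with uniformly distributed direction. Suppose that its midpoint, given the direction, has density at most $2^d$. Then a fixed point lies in $\mathrm{Sp}(p,q,\eta)$ with probability $O(1/N(a,\eta))$. A fixed segment is aligned with $pq$ with probability $O(a^d\epsilon^{d-1})$.*

*Proof.* Given the direction, the first probability is at most $2^d$ times the volume of the spindle. The angle condition confines the direction to two spherical caps of measure $O(\epsilon^{(d-1)/2})$. Multiplying this by the conditional bound for one endpoint proves the second statement. ∎

### 4.2 Piercing Sets

**Definition 3.** Let $a\le1/4$. A set $X$ is *$(a,\eta)$-piercing* if it meets $\mathrm{Sp}(p,q,\eta)$ for all $p,q\in[0,1]^d$ at distance $a$. It is *centrally* $(a,\eta)$-piercing if this holds whenever the midpoint of $pq$ lies in $U=[\frac14,\frac34]^d$.

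Let $k_1=\lceil3\sqrt d/a\rceil$ and $k_2=\lceil\sqrt d/(a\sqrt\eta)\rceil$. The *wall set* $W(a,\eta)$ consists of the points of the cube that have one coordinate in $\mathbb Z/k_1$ and all others in $\mathbb Z/k_2$. It has $O(N(a,\eta))$ points.

The wall set is $(a,\eta)$-piercing. The middle third of $pq$ has extent at least $1/k_1$ along some axis $j$, so it meets a hyperplane $x_j\in\mathbb Z/k_1$. The crossing point is within $a\sqrt\eta/2$ of the wall set, and Claim 1 applies.

**Lemma 1.** *Let $a$ be sufficiently small and put $N=N(a,\eta)$. For both piercing and central piercing, the number of points needed is*

1. *$\Theta(N)$ for arbitrary sets;*
2. *$\Theta(N/\sqrt\eta)$ for the intersection of the cube with a translated full-rank lattice;*
3. *$\Theta(N\log N)$ for independent uniform samples, with success probability $1/2$.*

*Proof.* It suffices to prove the upper bounds for piercing and the lower bounds for central piercing. Put $w=a\sqrt\eta$.

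(1) The wall set gives the upper bound. Claim 2, with the midpoint uniform in $U$, gives the lower bound.

(2) By Claim 1, a cubic grid with $O(w^{-d})=O(N/\sqrt\eta)$ points is piercing.

Conversely, let $b$ be a shortest nonzero lattice vector, and consider the lines parallel to $b$ through the points of the translated lattice. Any two of these lines contain points whose difference is a lattice vector with component at most $\|b\|/2$ along $b$. The lines are therefore at least $\sqrt3\|b\|/2$ apart.

Let $B$ be the $(d-1)$-dimensional ball of radius $1/8$ that is orthogonal to $b$ and concentric with the cube. By central piercing in direction $b$, the closed $w$-neighborhoods of the lines cover $B$. So at least $(8w)^{-(d-1)}$ lines pass within $1/4$ of the center. Since $B$ is connected, two of the neighborhoods meet, which gives $\|b\|\le3w$. Each of these lines then has at least $\lfloor1/(6w)\rfloor$ lattice points in the cube, for a total of $\Omega(w^{-d})$.

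(3) By Claim 1, each spindle contains $\Omega(\eta^{-1/2})$ disjoint balls of radius $w/2$ centered in the cube. It therefore has volume $\Omega(1/N)$ inside the cube. For a family of sets of bounded VC dimension, such as ellipsoids, $O(N\log N)$ independent samples meet all members of measure $\Omega(1/N)$ with probability at least $1/2$ (Haussler and Welzl 1987).

Conversely, there are $\Omega(N)$ disjoint parallel spindles with midpoints in $U$. Take at most $cN\log N$ samples, for a small constant $c$. Each spindle is then empty with probability at least $N^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, all the spindles are met with probability $O(N^{-1/2})$. ∎

## 5 Analysis

This section shows that piercing is necessary for completeness, and then that it is sufficient.

### 5.1 A Lower Bound for Three Balls

**Theorem 1.** *There are absolute constants $\delta_0,\epsilon_0,A>0$ with the following property. For each $\delta\le\delta_0$, consider three balls of a suitable common diameter $\Theta(\delta)$, whose centers move in $[0,1]^d$ without obstacles. Let $0<\epsilon\le\epsilon_0$, and let $(X,E)$ be $(\delta,\epsilon)$-complete for all queries under either cost. Then $X$ is centrally $(A\delta,3\epsilon)$-piercing, and*
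$$|X|=\Omega\big(\delta^{-d}\epsilon^{-(d-1)/2}\big),\qquad|E|=\Omega\big(\delta^{-d}\epsilon^{-(d-1)}\big).$$

The hard query is a pinwheel, in which three nearly touching balls slide along tangents of a circle. It is first described at unit scale in a plane of $\mathbb R^d$.

For $i=1,2,3$, let $u_i$ be the unit vector at angle $2\pi i/3$, and let $u_i^\perp$ be its counterclockwise rotation by a right angle. Put $g_i(x)=u_i+xu_i^\perp$. With indices modulo 3, direct expansion gives
$$\|g_i(x)-g_{i+1}(y)\|^2=3+x^2+xy+y^2-\sqrt3\,(x-y).\tag{1}$$

Fix $\lambda=1/10$, $\mu=1/200$ and $\gamma=10^{-4}$. The balls have diameter $D=\sqrt{3-\gamma^2}$. Define
$$J_1=[-\lambda-\mu,\ \lambda-\mu],\qquad J_2=[-\lambda,\ \lambda],\qquad J_3=[-\lambda+\mu,\ \lambda+\mu].$$
The start $s_i$ and target $t_i$ are the images under $g_i$ of the left and right endpoints of $J_i$.

**Claim 3.** *The pinwheel has a $(\gamma^2/5)$-clear solution in which every robot travels exactly $2\lambda$.*

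*Proof.* Let $z$ increase from $-\lambda-\mu$ to $\lambda+\mu$. Place robot $i$ at $g_i(x_i)$, where $x_i$ is the point of $J_i$ nearest to $z$.

If $|z|\le\lambda-\mu$, the $x_i$ are equal, and (1) is at least 3. Otherwise they have the same sign, have absolute value at least $\lambda-\mu$, and differ by at most $2\mu$. Then (1) is at least $3+3(\lambda-\mu)^2-2\sqrt3\mu>3$.

So the centers stay at least $\sqrt3$ apart. A composite perturbation of norm below $\gamma^2/5$ changes a distance by less than $\sqrt2\gamma^2/5<\gamma^2/(2\sqrt3)<\sqrt3-D$. ∎

To pass the center of the pinwheel, the balls need almost equal coordinates and speeds. The offsets $\pm\mu$ make this impossible while robot 2 is on an edge incident to its start or target.

**Lemma 2.** *Let $\epsilon\le\epsilon_0=10^{-18}$. Consider a collision-free tensor path for the pinwheel, over any roadmaps, in which each robot travels at most $(1+3\epsilon)2\lambda$. Let $g_i(x_i)$ be the orthogonal projection of robot $i$ onto its line. Then $x_2<-\gamma$ throughout every step that begins with robot 2 at $s_2$. Likewise, $x_2>\gamma$ throughout every step that ends with robot 2 at $t_2$.*

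*Proof.* Put $w=\sqrt\epsilon$. Robot $i$ stays in $\mathrm{Sp}(s_i,t_i,3\epsilon)$. Hence it is within $w$ of its line, and $x_i$ is within $w$ of $J_i$. In particular, $M=\max_i|x_i|$ never exceeds $1/8$.

The projections of two robots are at least $D-2w$ apart, and $(D-2w)^2\ge3-\gamma^2-7w\ge3-2\gamma^2$. By (1),
$$\sqrt3\,(x_i-x_{i+1})\le3M^2+2\gamma^2\qquad(i=1,2,3).$$
The three left-hand sides sum to zero, so each has absolute value at most twice the right-hand side. Therefore
$$|x_i-x_j|\le4M^2+3\gamma^2\qquad\text{for all }i,j.$$
As $4M^2\le M/2$, it follows that $M\le2|x_2|+6\gamma^2$. Whenever $|x_2|\le2\gamma$, this gives $M\le5\gamma$, and so
$$|x_i-x_j|\le103\gamma^2.\tag{2}$$

Suppose that a step begins with $x_2=-\lambda$ and reaches $x_2=-\gamma$. All robots move linearly during the step, so $x_3-x_2$ is an affine function $f$ of $x_2$. By (2), both $|f(-2\gamma)|$ and $|f(-\gamma)|$ are at most $103\gamma^2$. The slope of $f$ thus has absolute value at most $206\gamma$, and
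$$f(-\lambda)\le103\gamma^2+206\gamma(\lambda-2\gamma)<0.003.$$
However, $x_3\ge-\lambda+\mu-w$ at all times, so $f(-\lambda)\ge\mu-w>0.004$. This is a contradiction.

The statement about $t_2$ follows in the same way, using $x_2-x_1$ and the bound $x_1\le\lambda-\mu+w$. ∎

*Proof of Theorem 1.* Scale the pinwheel by $h=5\delta/\gamma^2$, and choose $\delta_0$ so that $h\le1/10$. The three segments now have length $a=2\lambda h=A\delta$, where $A=\gamma^{-2}$.

Let $pq$ be any segment of length $a$ with midpoint in $U$. Move the pinwheel rigidly so that $s_2=p$ and $t_2=q$. The solution of Claim 3 stays within $2h\le1/5$ of the midpoint, so it is $\delta$-clear in the cube.

Every robot must travel at least $a$. Under either cost, completeness therefore provides a tensor path in which each robot travels at most $(1+3\epsilon)a$.

Consider the walk of robot 2 from its last visit to $s_2$ until its next visit to $t_2$. By Lemma 2, its first edge ends at a vertex with $x_2<-\gamma$, and its last edge begins at a vertex with $x_2>\gamma$. These vertices are samples in $\mathrm{Sp}(p,q,3\epsilon)$. This proves central piercing.

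The edges between these two vertices belong to $E$ and have total length at least $2\gamma h=a/1000$. For an edge $e$ traversed by robot 2, let $\varphi_e$ be its angle with $q-p$. Summing over the entire walk of robot 2 gives
$$\sum_e\|e\|(1-\cos\varphi_e)=\sum_e\|e\|-a\le3\epsilon a.$$
All terms are nonnegative, so some edge of $E$ is aligned with $pq$.

Now choose $pq$ with uniform direction and an independent uniform midpoint in $U$. With probability one, a sample lies in the spindle and an edge is aligned. Claim 2 and the union bound give both size estimates. ∎

The proof uses only the roadmap of robot 2, and any robot can play that role. Giving the robots different stored graphs therefore does not help.

The argument also limits convergence on a fixed query, which is the setting of Shome et al. (2020).

**Corollary 1.** *Fix the three balls of Theorem 1 for $\delta=\delta_0$, and either cost. For every sequence of sample sets with $|X_n|\le n$, there is a query with a $\delta_0$-clear optimal solution, of cost $c^*$, such that for infinitely many $n$ every collision-free tensor path costs at least $(1+\Omega(n^{-2/(d-1)}))\,c^*$.*

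*Proof.* Let $\epsilon_n=cn^{-2/(d-1)}$ for a small constant $c$, and choose $pq$ at random as above. By Claim 2, $X_n$ misses $\mathrm{Sp}(p,q,3\epsilon_n)$ with probability at least $1/2$. By the reverse Fatou lemma, some $pq$ has this property for infinitely many $n$. The pinwheel placed at $pq$ is the required query. ∎

### 5.2 A Matching Construction

**Theorem 2.** *Let $0<\delta,\epsilon\le1$. Suppose that $X$ is $(\delta/8,\epsilon)$-piercing and that $E$ contains all pairs at distance at most $\delta$. For every problem, with any number of robots, and every $\delta$-clear solution $\Sigma$, there is a collision-free tensor path in which each robot $i$ travels at most $(1+\epsilon)\|\sigma_i\|$.*

*In particular, $W(\delta/8,\epsilon)$ yields a stored graph that is $(\delta,\epsilon)$-complete under both costs, with $O(\delta^{-d}\epsilon^{-(d-1)/2})$ vertices and $O(\delta^{-d}\epsilon^{-(d-1)})$ edges.*

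The proof moves the breakpoints of a polygonal solution to samples. The next lemma charges for each sample that is used, a feature needed again in Section 6.

**Lemma 3.** *Let $\Sigma$ be a solution with margin $3a$ that consists of $k$ linear pieces, and let $X$ be $(a,\eta)$-piercing. Moving each robot by at most $5a/2$ at each breakpoint turns $\Sigma$ into a collision-free tensor path in which robot $i$ travels at most*
$$\|\sigma_i\|+\eta\min\{\|\sigma_i\|,\ ka\}.$$

*Proof.* Fix a robot, with path $\sigma$ from $s$ to $t$. Put $\tau_0=0$. Let $\tau_{j+1}$ be the first time after $\tau_j$ at which $\sigma$ is at distance $a$ from $p_j=\sigma(\tau_j)$. The sequence ends at some $\tau_m$, and $ma\le\|\sigma\|$.

For $j<m$, choose $v_j\in X\cap\mathrm{Sp}(p_j,p_{j+1},\eta)$. Define $v(\tau)=v_j$ on $[\tau_j,\tau_{j+1})$, and $v(\tau)=t$ for $\tau\ge\tau_m$. Then $\|v(\tau)-\sigma(\tau)\|\le5a/2$ for all $\tau$.

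For every robot, replace $\sigma(\tau)$ by $v(\tau)$ at each interior breakpoint $\tau$ of $\Sigma$, and interpolate linearly. No robot is ever displaced by more than $5a/2$, so the result is collision-free. Its breakpoints are tuples of roadmap vertices, so it is a tensor path.

The robot now visits $s$, then the $v_j$ for $j$ in some index set $I$ in increasing order, and then $t$. Here $|I|\le\min\{m,k\}$. Inserting all the points $p_j$ in order can only lengthen this walk. Its length is therefore at most
$$\sum_{j<m}\|p_{j+1}-p_j\|+\|t-p_m\|+|I|\eta a\ \le\ \|\sigma\|+|I|\eta a.\qquad∎$$

*Proof of Theorem 2.* Put $a=\delta/8$, so that $\Sigma$ has margin $4a$. Divide time into intervals on each of which every robot stays in a set of diameter at most $a$. Linear interpolation on these intervals lengthens no path and leaves margin $3a$. Apply Lemma 3 with $\eta=\epsilon$. The resulting edges have length at most $6a<\delta$, so they belong to the roadmaps.

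A ball of radius $\delta$ meets $O(1)$ walls of $W(\delta/8,\epsilon)$ and contains $O(\epsilon^{-(d-1)/2})$ samples of each. This gives the edge count. ∎

Theorems 1 and 2, together with Lemma 1, compare the usual sampling schemes.

**Corollary 2.** *Let $\delta,\epsilon>0$ be sufficiently small. Consider either cost and any family of problems that includes those of Theorem 1. The number of samples needed for $(\delta,\epsilon)$-completeness is as follows.*

| Sample set | Number of samples |
|---|---|
| Best possible | $\Theta(\delta^{-d}\epsilon^{-(d-1)/2})$ |
| Independent uniform, success probability $1/2$ | $\Theta(\delta^{-d}\epsilon^{-(d-1)/2}\log\frac1{\delta\epsilon})$ |
| Best translated lattice | $\Theta(\delta^{-d}\epsilon^{-d/2})$ |

## 6 Extension to Two Convex Robots

Call a two-robot problem *convex* if the robots collide exactly when $q_1-q_2$ lies in some convex set $K$. This covers any two translating convex bodies. The obstacles remain arbitrary. Throughout this section the cost is the sum of lengths, and all pairs of samples may be joined.

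**Theorem 3.** *Let $0<\delta\le1$ and $0\le\epsilon\le1$, and put $\eta=\max\{\sqrt\epsilon,\delta\}$.*

1. *Every $\big(\delta/8,\ \eta/(128\sqrt{d+1})\big)$-piercing set is $(\delta,\epsilon)$-complete for all convex two-robot problems.*
2. *If $d\ge3$ and $\eta\le1/800$, every set that is $(\delta,\epsilon)$-complete for all such problems is centrally $(32\delta,600\eta)$-piercing.*

*Hence $O(\delta^{-d}\max\{\epsilon,\delta^2\}^{-(d-1)/4})$ samples suffice, and under the conditions of part 2 this order is optimal.*

In particular, for the sum of lengths, Theorem 1 fails with two balls in place of three.

### 6.1 Upper Bound

The idea is that two convex robots need to stop only when one of their paths bends, and every bend can be shortened.

*Proof of part 1.* Put $a=\delta/8$ and $\eta'=\eta/(128\sqrt{d+1})$. Let $\Sigma$ be $\delta$-clear.

Divide time into phases. Let $L_i$ and $\ell_i$ be the arc length and chord length of $\sigma_i$ since the current phase began. The phase ends as soon as $L_i^2-\ell_i^2=a^2$ for some $i$, in which case it is called *full*, or else at time 1. Each full phase uses length at least $a$, so their number $P$ is finite.

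Within a phase, let robot $i$ go from $p$ to $q$. Let $z$ be its position after a fraction $f$ of its arc length. Then
$$\|z-(1-f)p-fq\|^2=(1-f)\|z-p\|^2+f\|z-q\|^2-f(1-f)\ell_i^2\le f(1-f)(L_i^2-\ell_i^2)\le\frac{a^2}4.$$
So the robots can follow their chords, at the same fractions $(f_1,f_2)$, with margin $3a$. For a stationary robot, let the fraction grow linearly in time.

Let $Z\subset[0,1]^2$ be the set of fractions at which displacing each robot by at most $3a$ can make the two collide. It is the preimage of $K$ plus a ball of radius $6a$ under an affine map, so it is convex. The chord motion is a curve from $(0,0)$ to $(1,1)$ that avoids $Z$.

The boundary of the square offers two routes between these corners. If $Z$ met both, it would contain a segment separating the corners. Thus one route avoids $Z$. In other words, the robots can traverse their chords one after the other with margin $3a$.

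Doing this in every phase gives a solution $\Sigma'$ with at most $2(P+1)$ linear pieces. If $P=0$, it uses only start and target vertices. It is then already a tensor path, of cost at most $\mathrm{cost}(\Sigma)$. If $P\ge1$, it has at most $4P$ pieces, and Lemma 3 turns it into a tensor path at an added cost of at most $8Pa\eta'=P\delta\eta'$.

In a full phase, let $L$ and $\ell$ be the lengths of a robot that ended it. Its chord saves $L-\ell\ge a^2/(2L)$, and the approximation factor allows a further $\epsilon L$. Since $L^2=\ell^2+a^2\le d+1$,
$$\frac{a^2}{2L}+\epsilon L\ \ge\ \max\Big\{a\sqrt{2\epsilon},\ \frac{a^2}{2\sqrt{d+1}}\Big\}\ \ge\ \delta\eta'.$$
Summing over the full phases covers the added cost. ∎

### 6.2 Lower Bound

In the hard instance, one long box overtakes another. It also slides far along its own axis, so that straightening its path saves very little.

*Proof of part 2.* Let $x,y,z$ be the first three coordinates. The robots are boxes with a unit square cross-section in $(x,y)$. Their other sides are so long that they collide exactly when $|x_1-x_2|<1$ and $|y_1-y_2|<1$. The free space of each is a corridor with a bay,
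$$\{|y|<\tfrac14\}\ \cup\ \{|x|<2,\ -\tfrac14<y<2\}.$$
Put $L=1/(40\eta)\ge20$. Robot 1 goes from $(-4,0,0)$ to $(4,0,0)$, and robot 2 goes from $(-6,0,0)$ to $(6,0,L)$. Any further coordinates are zero.

In the reference solution, robot 1 first moves to the origin. Robot 2 then follows the planar route
$$(-6,0),\ (-\tfrac32,0),\ (-\tfrac32,\tfrac32),\ (\tfrac32,\tfrac32),\ (\tfrac32,0),\ (6,0)$$
of length 15, while $z$ grows proportionally. Finally robot 1 proceeds to its target. This solution is $\frac14$-clear and costs
$$8+\sqrt{L^2+225}\ \le\ 8+L+113/L\ \le\ 2L.$$
Robot 2 must travel at least $L$. In any solution within a factor $1+\epsilon$ of the reference, robot 1 therefore travels at most $8+113/L+2\epsilon L\le8(1+600\eta)$.

Suppose that $X$ misses $\mathrm{Sp}(s_1,t_1,600\eta)$. In a tensor path of this quality, robot 1 then moves exactly once, along the edge $s_1t_1$. Robot 2 cannot pass it while it rests at $s_1$ or $t_1$. So $x_2<-4$ when this step begins, and $x_2>4$ when it ends. Both positions have $|y_2|<1/4$, and by linearity this holds throughout the step. Since $x_2-x_1$ changes sign, the robots collide.

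Scale the instance by $4\delta$ and move it rigidly, so that $s_1t_1$ is any given segment of length $32\delta$ with midpoint in $U$. The reference solution stays within $4\delta(L+7)<1/5$ of that midpoint, so it is $\delta$-clear in the cube. Completeness forces $X$ to meet the spindle.

The size bounds of Theorem 3 follow from the wall set and Claim 2. ∎

## 7 Extension to Asynchronous Execution

Continuous-time planners drop the lockstep requirement (Andreychuk et al. 2022). In an *asynchronous path*, each robot may wait at vertices for arbitrary durations and traverses each edge at a constant speed of its choice. Tensor paths are a special case, so Theorem 2 still applies. For general robots it remains tight.

**Theorem 4.** *Let $\delta\le1/1000$ and $0<\epsilon\le1/400$. Suppose that $(X,E)$ is $(\delta,\epsilon)$-complete under either cost, with asynchronous paths allowed, for all obstacle-free problems with two translating, possibly non-convex robots. Then $|X|=\Omega(\delta^{-d}\epsilon^{-(d-1)/2})$ and $|E|=\Omega(\delta^{-d}\epsilon^{-(d-1)})$.*

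*Proof.* Let $\Gamma$ be the staircase in the $(x,y)$-plane from $(0,0)$ to $(96,96)$ that alternately goes 8 units right and 8 units up. Robot 1 is a cube that slides in a tunnel inside robot 2. The pair is collision-free exactly when the $\ell_\infty$-distance from $q_1-q_2$ to $\Gamma$ is below 1.

Both reference points start at the origin. The targets are $(96,0)$ and $(0,-96)$. Moving the robots alternately along their segments gives a $\frac12$-clear solution in which each travels 96.

First observe that $x+y$ varies by less than 24 on any segment whose points have $\ell_\infty$-distance below 2 from $\Gamma$. In this neighborhood, $x-y<4$ when $x+y$ is an even multiple of 8, and $x-y>4$ when it is an odd multiple. An affine function cannot alternate in this way at three consecutive multiples.

Take an asynchronous solution within a factor $1+\epsilon$ of the reference. Its two lengths exceed 96 by at most $192\epsilon<1/2$ in total. The *main part* of a robot's walk runs from its last visit to its start until its next visit to its target. Call the first and last edges of a main part *terminal*. There are at most four terminal edges.

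Suppose that the non-terminal edges have total length at most 1. Let $\zeta(\tau)$ be the change in $q_1-q_2$ accumulated on terminal edges up to time $\tau$. Then $\zeta$ stays within 1 of $q_1-q_2$, so its $\ell_\infty$-distance from $\Gamma$ is below 2. Its velocity changes at most eight times, so it has at most seven non-constant linear pieces. Along $\zeta$, the value $x+y$ thus grows by less than $7\cdot24=168$. But it must grow by at least 190, a contradiction.

The edges outside the main parts have total length below $1/2$. Hence the non-terminal edges of the main parts, which belong to $E$, have total length above $1/2$. As in the proof of Theorem 1, one of them satisfies $1-\cos\varphi\le384\epsilon$, where $\varphi$ is its angle with the segment $s_it_i$ of its robot. It also lies in $\mathrm{Sp}(s_i,t_i,2\epsilon)$, so it is aligned with that segment.

Scale the instance by $2\delta$, rotate it uniformly at random, and move the origin to a uniform point of $U$. The reference solution is then $\delta$-clear in the cube. With probability one, some edge of $E$ is aligned with one of the two segments, and its endpoints are samples in the corresponding spindle. Claim 2, applied to both segments, gives the two bounds. ∎

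## 8 Discussion

For the sum and the maximum of path lengths, these results determine how far the asymptotic optimality of query-independent tensor roadmaps can be sharpened. At fixed small clearance, the best worst-case relative error is of order $n^{-2/(d-1)}$ with $n$ samples, and of order $m^{-1/(d-1)}$ with $m$ edges. The relevant property of the samples is whether they meet thin ellipsoids. A small covering radius guarantees this, but at a polynomially higher price.

The constants have not been optimized. Those of Theorem 1 are far from practical values, while those of Theorems 2 and 4 are more moderate. The dependence on $d$ is not tracked. The composite Euclidean arc length, the third cost considered by Shome et al. (2020), is not treated.

The lower bounds do not apply to planners that sample after seeing the query or that change speed in the interior of an edge. A planner with straight edges must use at least one of these options to beat the bounds for general robots.

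Two cases remain open. The first is whether Theorem 3 is tight in the plane, or for two balls. The second is whether Theorem 4 holds for some fixed number of balls.

## References

Aleksandrov L, Maheshwari A, Sack JR (2005) Determining approximate shortest paths on weighted polyhedral surfaces. J ACM 52(1)

Andreychuk A, Yakovlev K, Surynek P, Atzmon D, Stern R (2022) Multi-agent pathfinding with continuous time. Artificial Intelligence 305

Arora S (1998) Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J ACM 45(5)

Bhore S, Tóth CD (2022) Euclidean Steiner spanners: light and sparse. SIAM J Discrete Math 36(3)

Buckley SJ (1989) Fast motion planning for multiple moving robots. In: ICRA

Dayan D, Solovey K, Pavone M, Halperin D (2021) Near-optimal multi-robot motion planning with finite sampling. In: ICRA. Extended version: arXiv:2011.08944

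Dobson A, Moustakides GV, Bekris KE (2015) Geometric probability results for bounding path quality in sampling-based roadmaps after finite computation. In: ICRA

Duong TTN, Yiu CTS, Shome R, Sung Y (2026) Asymptotically optimal multi-robot task and motion planning. arXiv:2609.18813

Haussler D, Welzl E (1987) ε-nets and simplex range queries. Discrete Comput Geom 2

Huang CH, Xing R, Plancher B, Kingston Z (2026) MR. POP: Multi-robot parallel optimizing planner for almost-surely asymptotically optimal planning. arXiv:2609.30644

Janson L, Ichter B, Pavone M (2018) Deterministic sampling-based motion planning: optimality, complexity, and performance. IJRR 37(1)

Le H, Solomon S (2019) Truly optimal Euclidean spanners. In: FOCS

O'Donnell PA, Lozano-Pérez T (1989) Deadlock-free and collision-free coordination of two robot manipulators. In: ICRA

Panasoff I, Solovey K (2025) Effective sampling for robot motion planning through the lens of lattices. arXiv:2502.04908

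Shome R, Solovey K, Dobson A, Halperin D, Bekris KE (2020) dRRT\*: Scalable and informed asymptotically-optimal multi-robot motion planning. Autonomous Robots 44. arXiv:1903.00994

Solomon Y, Weiss B (2016) Dense forests and Danzer sets. Ann Sci Éc Norm Supér 49(5)

Solovey K, Kleinbort M (2020) The critical radius in sampling-based motion planning. IJRR 39

Solovey K, Salzman O, Halperin D (2016) Finding a needle in an exponential haystack: discrete RRT for exploration of implicit roadmaps in multi-robot motion planning. IJRR 35(5)

Švestka P, Overmars MH (1998) Coordinated path planning for multiple robots. Robotics and Autonomous Systems 23

Tsao M, Solovey K, Pavone M (2020) Sample complexity of probabilistic roadmaps via ε-nets. In: ICRA. arXiv:1909.06363
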